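# The largest second virial coefficient of the level compressibility in critical random matrix ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian unitary ensembles of almost diagonal random matrices on $\mathbb Z^d$ with a translation invariant critical variance profile. After normalization they share the first virial coefficient of the level compressibility, $\chi=1-g+\kappa g^2+\dots$ The coefficients are defined by expanding the form factor at fixed rescaled time and then taking a long-time average. We prove that $\kappa\le 4/\sqrt3-2$, so the value found by Kravtsov, Yevtushenko and Cuevas for power-law banded matrices is the largest possible. Every smaller value occurs, even among profiles asymptotically equal to theirs. For hopping $\propto|m|^{-d}$ with a continuous angular factor we find the sharp upper bound $\kappa_d$. It decreases strictly with $d$, is negative for $d\ge3$, and behaves as $-\pi d^2/24$. Convergence of the virial series is not claimed.

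## I. Introduction

### A. Critical almost diagonal random matrices

Random hopping that decays as the inverse volume gives the standard models of critical eigenstates [2–4]. We treat them in a general form. Let $\hat H$ be a Hermitian matrix indexed by the $N$ sites of a cube in $\mathbb Z^d$. Its entries are centered, Gaussian and independent up to symmetry, with

$$
\langle H_{ii}^2\rangle=\frac12,\qquad \langle |H_{ij}|^2\rangle=\frac{b^2}{2\,a(i-j)^2},\qquad \langle H_{ij}^2\rangle=0\quad(i\ne j). \tag{1}
$$

The *profile* $a:\mathbb Z^d\setminus\{0\}\to(0,\infty]$ is even. We call it *critical* if the sets $A_s=\{m\neq 0:a(m)<s\}$ are finite and

$$
|A_s|=2s+o(s),\qquad s\to\infty. \tag{2}
$$

The factor 2 only normalizes $b$. No monotonicity or smoothness is assumed. The critical power-law banded random matrices (PLBRM) correspond to $d=1$ and $a(m)=|m|$.

The *rearrangement* $a^*$ is the even profile on $\mathbb Z$ that is nondecreasing in $|m|$ and has the same numbers $|A_s|$. Condition (2) says that $a^*(m)/|m|\to1$.

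### B. Spectral statistics and the known coefficients

The virial expansion of Yevtushenko and Kravtsov [5], later rederived by supersymmetry [6], concerns the form factor

$$
\tilde K(x)=\lim_{N\to\infty}\frac1N\Bigl\langle\!\Bigl\langle \operatorname{Tr}e^{-it\hat H}\operatorname{Tr}e^{it\hat H}\Bigr\rangle\!\Bigr\rangle
=1+b\tilde K_1(x)+b^2\tilde K_2(x)+\dots,\qquad t=\frac{\sqrt2\,x}{b}.
$$

Here the double brackets denote the covariance. In Ref. [1] the $j$-th coefficient of the level compressibility is the limit of $\tilde K_j(x)$ as $x\to\infty$, multiplied by the unfolding factor $\sqrt{j+1}$. For an irregular profile this limit need not exist, so we use the averages

$$
\chi^{(j)}(\eta)=\sqrt{j+1}\int_0^\infty\frac{1-e^{-\eta^2x^2}}{\sqrt\pi\,\eta\,x^2}\,\tilde K_j(x)\,dx,\qquad \eta\to0. \tag{3}
$$

The weight is a probability density concentrated on $x\sim1/\eta$. It is the weight that gives the number variance per level in a window of Gaussian random width. Whenever the limit used in Ref. [1] exists, (3) tends to it.

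For every critical profile $\chi^{(1)}(\eta)\to-\sqrt2\pi$ (Section III). We therefore put

$$
g=\sqrt2\,\pi b,\qquad \kappa(a;\eta)=\frac{\chi^{(2)}(\eta)}{2\pi^2}.
$$

The first coefficient was found for PLBRM in Refs. [4,5], and for the isotropic two-dimensional model by Ossipov, Rushkin and Cuevas [7]. Kravtsov, Yevtushenko and Cuevas [1] obtained the second coefficient for PLBRM. With the unfolding corrected in their erratum, it is

$$
\kappa_1=\frac4{\sqrt3}-2=0.309\ldots \tag{4}
$$

They showed that it differs from the coefficient of the Moshe–Neuberger–Shapiro (MNS) model [8], and argued that only large distances contribute to it. We know of no earlier evaluation of this coefficient for $d>1$, and of no bound valid for general profiles.

### C. Formulation of the problem

Since the first coefficient does not depend on the geometry, we ask how far the second one can be moved by changing the profile. It turns out that it can only be lowered.

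**Theorem 1.** *For every critical profile on $\mathbb Z^d$ and every $\eta>0$, we have $\kappa(a;\eta)\le\kappa(a^*;\eta)$. Moreover,*

$$
\limsup_{\eta\to0}\kappa(a;\eta)\le\kappa_1 .
$$

*If $\kappa(a;\eta)\to\kappa_1$, then $A_s$ differs by $o(s)$ points from an arithmetic progression, which may depend on $s$.*

Thus only asymptotically one-dimensional profiles can reach the bound. For homogeneous profiles there is a sharp bound in each dimension. Let $a_d(u)=\omega_d|u|^d/2$, where $\omega_d$ is the volume of the unit ball, and let $\kappa_d$ be the explicit integral (14) below.

**Theorem 2.** *Let $d\ge2$ and $a(m)=|m|^d/\Omega(m/|m|)$, where $\Omega\ge0$ is continuous and even, with $\int_{S^{d-1}}\Omega=2d$. If $a(m)=a_d(Lm)$ for a matrix $L$ of determinant one, then $\kappa(a;\eta)\to\kappa_d$. Otherwise $\limsup_{\eta\to0}\kappa(a;\eta)<\kappa_d$. The constants satisfy*

$$
\kappa_1>\kappa_2>\kappa_3>\cdots,\qquad \kappa_3<-0.05,\qquad \kappa_d\sim-\frac{\pi}{24}\,d^2\quad(d\to\infty).
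$$

There is no lower bound, even for profiles with the same large-distance asymptotics as PLBRM.

**Theorem 3.** *Let $d=1$ and $a(m)=|m|e^{\delta(m)}$ with $\delta$ even.*

1. *If $\delta(m)=o\bigl((\log|m|)^{-1/2}\bigr)$, then $\kappa(a;\eta)\to\kappa_1$.*
2. *If $\delta(m)=\gamma(-1)^m(\log e|m|)^{-1/2}$, then $\kappa(a;\eta)\to\kappa_1-\gamma^2/2$.*
3. *If $\delta(m)=\gamma(-1)^m(\log e|m|)^{-\theta}$ with $\gamma\ne0$ and $0<\theta<1/2$, then $\kappa(a;\eta)\to-\infty$.*

The set of possible limits is therefore exactly $[-\infty,\,4/\sqrt3-2]$.

The proofs rest on a positivity property of the three-level term, Eq. (11), which turns the problem into one of counting triangles. Section II states the expansion and Section III treats its first term. Section IV proves the theorems, and Section V discusses their scope. The Appendix contains a rigorous derivation of the three-level series.

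## II. The virial expansion

Write $\sigma=1/a$. The symbol $\sum_\triangle$ denotes the sum over nonzero $m_1,m_2,m_3\in\mathbb Z^d$ with $m_1+m_2+m_3=0$, and $\sigma_i=\sigma(m_i)$. Let $e_1,e_2,e_3$ be the elementary symmetric polynomials of three variables.

**Proposition.** *If $\sum\sigma(m)^2<\infty$, then at fixed $x>0$ we have $\tilde K=1+b\tilde K_1+b^2\tilde K_2+o(b^2)$, where*

$$
\tilde K_1=-\sqrt\pi\sum_{m\ne0}x\,\sigma(m)^2e^{-x^2\sigma(m)^2},\qquad 
\tilde K_2=\frac{\pi}{3\sqrt3}\sum_\triangle\psi(x), \tag{5}
$$

$$
\psi(x)=\sum_{k_1,k_2,k_3\ge0}(-1)^{e_1(k)}C(k)\,x^{2e_1(k)-2}\prod_i\sigma_i^{2k_i},\qquad
C(k)=\frac{2e_3(k)-e_2(k)}{2\pi\,\Gamma(e_1(k)-\frac32)}\prod_i\frac{\Gamma(k_i-\frac12)}{k_i!}. \tag{6}
$$

These formulas are due to Ref. [5] and are the starting point of Ref. [1]. The Appendix proves them, including the remainder estimate.

## III. Leading correction to the Poissonian value

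Equations (3) and (5) give

$$
\chi^{(1)}(\eta)=-\frac{\eta}{\sqrt2}\sum_{m\neq0}F(\eta a(m)),\qquad F(u)=\frac{\log(1+u^2)}{u^2}.
$$

The function $F$ is decreasing and $\int_0^\infty F=\pi$. By (2), $\chi^{(1)}(\eta)\to-\sqrt2\pi$. The profiles $a$ and $a^*$ have the same first coefficient at every $\eta$.

## IV. Bounds on the correction of order $b^2$

### A. Closed form of the three-level term

For positive $a_1,a_2,a_3$ put $c_i=(1+a_i^2)^{-1/2}$ and

$$
\Phi(a_1,a_2,a_3)=\frac{2-(2+a_1^2+a_2^2+a_3^2)\,c_1c_2c_3}{a_1a_2a_3}. \tag{7}
$$

Infinite arguments are understood as limits.

**Lemma 1.** *For a critical profile,*

$$
\kappa(a;\eta)=\frac{\eta^2}{12\pi}\sum_\triangle\Phi\bigl(\eta a(m_1),\eta a(m_2),\eta a(m_3)\bigr), \tag{8}
$$

*and the sum converges absolutely.*

*Proof.* Here $e_2,e_3$ are evaluated at $(\sigma_1^2,\sigma_2^2,\sigma_3^2)$. As in Ref. [1], we use the identity $\sum_k(-y)^k\Gamma(k-\frac12)/k!=-2\sqrt{\pi(1+y)}$ and its derivative. For $\eta>\max\sigma_i$, termwise integration of (6) gives

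$$
\int_0^\infty e^{-\eta^2x^2}\psi(x)\frac{dx}{x^2}=\frac{\sqrt\pi}2G(\eta),\qquad 
G(\eta)=\frac{e_2\eta^2+2e_3}{\prod_i\sqrt{\eta^2+\sigma_i^2}}. \tag{9}
$$

Let $Q=\sum\sigma_i^2n_i^2$ with $n$ uniform on $S^2$. Then $\mathbb E(\eta^2+Q)^{-3/2}=\prod(\eta^2+\sigma_i^2)^{-1/2}$. Uniqueness of the Laplace transform yields

$$
\psi(x)=x^2\,\mathbb E\Bigl[\bigl(e_2(1-2x^2Q)+4e_3x^2\bigr)e^{-x^2Q}\Bigr],
$$

so (9) holds for all $\eta>0$.

Suppose $\sigma_1\ge\sigma_2\ge\sigma_3$. Since $Q\ge|\sigma_1n_1|^{3/2}|\sigma_2n_2|^{1/2}$,

$$
\int_0^\infty|\psi|\,\frac{dx}{x^2}\lesssim e_2\,\mathbb E\,Q^{-1/2}+\sigma_1\sigma_2\sigma_3\lesssim\sigma_1^{5/4}\sigma_2^{7/4}.
$$

This is summable, because (2) gives $\sigma\in\ell^p$ for all $p>1$. We may therefore extend (9) to $\eta=0$ and exchange the sum with the integral in (3). Finally, $G(0)-G(\eta)=\eta^3\Phi(\eta/\sigma_1,\eta/\sigma_2,\eta/\sigma_3)$. ∎

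### B. Rearrangement of the profile

Let $p_i=c_i/a_i$ and $q_i=1/(c_ia_i)$. Then (7) can be written as

$$
\Phi+\sum_{\rm cyc}p_1p_2=\frac{2}{a_1a_2a_3}+p_1p_2p_3-\sum_{\rm cyc}p_1p_2(q_3-1).
$$

Each term on the right is a product of three functions vanishing at infinity. Hence

$$
\Phi(a_1,a_2,a_3)+\sum_{\rm cyc}p_1p_2=\int_{s_i>a_i}W(\mathbf s)\,d^3\mathbf s,\qquad W=-\partial_1\partial_2\partial_3\Phi. \tag{10}
$$

With $u_i=1-c_i^2$ we have $-p_i'=c_i(1+u_i)/a_i^2$ and $-q_i'=c_i/a_i^2$. This gives

$$
W(a_1,a_2,a_3)=\frac{2-c_1c_2c_3\,(2+U-u_1u_2u_3)}{a_1^2a_2^2a_3^2}>0,\qquad U=u_1+u_2+u_3. \tag{11}
$$

The inequality holds because $c_1c_2c_3=\prod\sqrt{1-u_i}<e^{-U/2}$ and $2+U<2e^{U/2}$.

Define the triangle count

$$
T_a(\mathbf s)=\#\{(m_1,m_2,m_3)\in A_{s_1}\times A_{s_2}\times A_{s_3}:\ m_1+m_2+m_3=0\}.
$$

The sum $\sum_\triangle p_1p_2=(\sum p)^2-\sum p^2$ is finite and unchanged by rearrangement. Equations (8) and (10) therefore give the exact identity

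$$
\kappa(a^*;\eta)-\kappa(a;\eta)=\frac{\eta^2}{12\pi}\int W(\mathbf s)\,\bigl[T_{a^*}-T_a\bigr](\mathbf s/\eta)\,d^3\mathbf s. \tag{12}
$$

It remains to show that $T_a\le T_{a^*}$. This is a form of the classical discrete rearrangement inequality [9], and we include a short proof.

Adjoin the origin to each set. Since the sets are symmetric and nested, this increases the count by an amount that depends only on their sizes. Let the new sizes be $n_1,n_2,n_3$; they are odd. Order the first two sets lexicographically, and partition the grid $\{1,\dots,n_1\}\times\{1,\dots,n_2\}$ into the hooks

$$
(j,1),\dots,(j,n_2+1-j),\dots,(n_1,n_2+1-j),\qquad 1\le j\le\min(n_1,n_2).
$$

Along each hook $m_1+m_2$ increases strictly. The $j$-th hook thus contains at most $\min(n_3,\,n_1+n_2+1-2j)$ solutions. For centered intervals of $\mathbb Z$, the sums along a hook fill a centered interval, so all these bounds are attained. This proves $T_a\le T_{a^*}$, and with it the first assertion of Theorem 1.

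### C. The large-distance limit and the maximal value

For any labeling of the arguments, $\Phi=\Phi_+-\Phi_-$, where

$$
\Phi_+=\frac{2(1-c_1)-a_1^2c_1c_2c_3}{a_1a_2a_3},\qquad 
\Phi_-=\frac{c_1(Y-2)}{a_1a_2a_3}\ge0,\qquad Y=\frac{c_2}{c_3}+\frac{c_3}{c_2}.
$$

If $a_1\lesssim a_2\asymp a_3$, then

$$
|\Phi_+|\lesssim\frac{1}{\sqrt{a_1a_2}\,(1+a_2)^{3/2}},\qquad 
\Phi_-\lesssim\frac{\log^2(a_3/a_2)}{a_1(1+a_2^2)}. \tag{13}
$$

Indeed, the numerator of $\Phi_+$ is $O(\min(1,a_1^2))$. The bound on $\Phi_-$ follows from $\partial\log c/\partial\log a=-a^2/(1+a^2)$.

We now define

$$
\kappa_d=\frac1{12\pi}\iint_{\mathbb R^d\times\mathbb R^d}\Phi\bigl(a_d(u),a_d(v),a_d(u+v)\bigr)\,du\,dv. \tag{14}
$$

Label the sides so that $|u|\le|v|\le|u+v|$. The radial measure is $4\,da_1da_2$, and $\log(a_3/a_2)\le d\,(a_1/a_2)^{1/d}$. Both majorants in (13) are then integrable over $a_1\lesssim a_2$.

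The majorants change by a bounded factor on each lattice cell that does not contain the origin. Dominated convergence in (8) shows that $\kappa(a;\eta)\to\kappa_d$ when $a(m)=a_d(Lm)$ and $\det L=1$.

For the profile $a^*$ we know only that $a^*(m)/|m|\to1$. This gives pointwise convergence of the summand and the integrable upper bound $\Phi\le\Phi_+$. By Fatou's lemma, $\limsup\kappa(a^*;\eta)$ is at most the integral (14) with $d=1$.

We check that this integral equals (4). Put

$$
(u,v,-u-v)=2\sqrt{R/3}\,\bigl(\cos\vartheta,\ \cos(\vartheta+\tfrac{2\pi}3),\ \cos(\vartheta-\tfrac{2\pi}3)\bigr).
$$

Then $du\,dv=dR\,d\vartheta/\sqrt3$ and

$$
\Phi=\frac2{P}\Bigl[1-\frac{1+R}{\sqrt{(1+R)^2+P^2}}\Bigr],\qquad P=2(R/3)^{3/2}|\cos3\vartheta|.
$$

Differentiation in $\lambda$ verifies that

$$
\int_0^{2\pi}\bigl[1-(1+\lambda^2\cos^2\vartheta)^{-1/2}\bigr]\frac{d\vartheta}{|\cos\vartheta|}=2\log(1+\lambda^2).
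$$

Using this and $\int_0^\infty R^{-3/2}\log(1+cR)\,dR=2\pi\sqrt c$, we obtain

$$
\kappa_1=\frac1{2\pi}\int_0^\infty\frac{dR}{R^{3/2}}\log\frac{(1+R/3)^2(1+4R/3)}{(1+R)^2}=\frac4{\sqrt3}-2.
$$

This agrees with Ref. [1] and proves the bound in Theorem 1.

*The case of equality.* We use two known results.

- **Shao and Xu [10, Theorem 1.1].** Let $A\subset\mathbb Z$ have $n\ge\max(3,2\epsilon^{-1/2})$ points. Suppose that at least $(1-\epsilon)n^2$ pairs in $A\times A$ have their sums in a set $S$ with $|S|<(\frac{3+\sqrt5}2-11\sqrt\epsilon)n$. Then some progression with at most $|S|-(1-5\sqrt\epsilon)n$ terms contains at least $(1-\sqrt\epsilon)n$ points of $A$.
- **Freiman [11].** A finite set $A\subset\mathbb Z^d$ with $|A+A|\le3|A|-4$ lies in a progression with at most $|A+A|-|A|+1$ terms.

If $\kappa(a;\eta)\to\kappa_1$, then (12) tends to zero. Put $\eta=1/s$, fix a small $\epsilon$, and consider the box $1-\epsilon<s_1,s_2<1$, $2+\epsilon<s_3<2+2\epsilon$. On it $T_{a^*}(s\mathbf s)=4s_1s_2s^2+o(s^2)$. Since $W$ is bounded below on the box, the same asymptotics holds for $T_a$ at some point of it.

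Let $n=|A_s|$. For large $s$, at least $(1-3\epsilon)n^2$ pairs from $A_s$ thus have their sums in $A_{(2+2\epsilon)s}$, a set of at most $(2+3\epsilon)n$ points.

Map $\mathbb Z^d$ to $\mathbb Z$ by a homomorphism that is injective on $A_s+A_s$, and apply the first result. It gives $A'\subset A_s$ with $|A'|\ge(1-O(\sqrt\epsilon))n$ and $|A'+A'|\le(2+O(\sqrt\epsilon))n$. By the second result, $A_s$ differs from a progression by $O(\sqrt\epsilon)n$ points. As $\epsilon$ is arbitrary, Theorem 1 is proved. ∎

### D. Dimension and anisotropy

For a symmetric set $\mathcal B\subset\mathbb R^d$ of volume 2, let

$$
T_{\mathcal B}(\mathbf s)=\operatorname{vol}\{(u,v):\ u\in s_1^{1/d}\mathcal B,\ v\in s_2^{1/d}\mathcal B,\ u+v\in s_3^{1/d}\mathcal B\}.
$$

Write $T_d$ when $\mathcal B$ is a ball. These functions are continuous and homogeneous of degree two.

The Riesz inequality states that $\iint 1_{E_1}(u)1_{E_2}(v)1_{E_3}(u+v)\,du\,dv$ does not decrease when the three sets are replaced by centered balls of the same volumes. Burchard [12] proved that, if the radii of these balls satisfy the strict triangle inequalities, equality requires the sets to be ellipsoids up to null sets.

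*Monotonicity in $d$.* Take three centered balls in $\mathbb R^d\times\mathbb R$ of volumes $2s_i$, and slice them at the heights $k\epsilon$, $k\in\mathbb Z$. Place the $k$-th slice of each ball in $\mathbb R^d$, translated by $kz$, where $z$ is a very long vector. A relation $u_1+u_2=u_3$ between the resulting sets forces $k_1+k_2=k_3$.

As $\epsilon\to0$, these sets have volumes $\sim2s_i/\epsilon$ and triangle integral $\sim T_{d+1}(\mathbf s)/\epsilon^2$. The Riesz inequality gives $T_{d+1}\le T_d$. The inequality is strict near $\mathbf s=(1,1,2^d)$, since at that point $T_d=4>T_{d+1}$.

Next replace $a_d$ by $\max(a_d,\epsilon)$ in (14) and apply (10). The terms $p_1p_2$ give a finite contribution independent of $d$. The majorants (13) remain valid, so letting $\epsilon\to0$ yields

$$
\kappa_1-\kappa_d=\frac1{12\pi}\int W\,(T_1-T_d)\,d^3\mathbf s. \tag{15}
$$

Since $W>0$, it follows that $\kappa_{d+1}<\kappa_d$.

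*The sharp bound.* For the profile of Theorem 2, $A_s$ consists of the nonzero lattice points of $s^{1/d}\mathcal B$, where $\mathcal B=\{u:|u|^d<\Omega(u/|u|)\}$. This set is bounded, has volume 2, and has a null boundary. Hence the profile is critical, and

$$
\eta^2T_a(\mathbf s/\eta)\to T_{\mathcal B}(\mathbf s),\qquad \eta^2T_{a^*}(\mathbf s/\eta)\to T_1(\mathbf s).
$$

Fatou's lemma in (12), combined with (15), gives

$$
\limsup_{\eta\to0}\kappa(a;\eta)\le\kappa_d-\frac1{12\pi}\int W\,(T_d-T_{\mathcal B})\,d^3\mathbf s.
$$

The integrand is nonnegative. By Burchard's theorem it is positive near $(1,1,1)$ unless $\mathcal B$ is an ellipsoid. The ellipsoid is the case $a(m)=a_d(Lm)$ treated above.

*The sign in three dimensions.* For $0<\alpha\le\beta\le1$ define

$$
h(\alpha,\beta)=\alpha\beta\int_0^\infty\Phi(\alpha r,\beta r,r)\,r\,dr
=\int_0^\infty\bigl[2(1-c_1)-a_1^2c_1c_2c_3-c_1(Y-2)\bigr]\frac{dr}{r^2}.
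$$

Order the sides in (14), put $\lambda=|u|/|v|$ and $\mu=|u+v|/|v|$, and integrate over the size of the triangle. This gives

$$
\kappa_d=\frac{2d}\pi\int_0^1\frac{d\lambda}\lambda\ \mathbb E\bigl[h\bigl((\lambda/\mu)^d,\mu^{-d}\bigr)\,1_{\mu\ge1}\bigr], \tag{16}
$$

where the average is over the direction of $u$. For $d=3$ the density of $\mu$ is $\mu/2\lambda$ on $[1-\lambda,1+\lambda]$. With $\xi=\lambda/\mu$ and $y=1/\mu$,

$$
\kappa_3=\frac3\pi\int_{1/2}^1dy\int_{1-y}^y\frac{h(\xi^3,y^3)}{\xi^2y^2}\,d\xi.
$$

The bracket in $h$ is at most $(1-c_1)Y-(Y-2)$. We have $Y\le\beta+1/\beta$ and $\int_0^\infty(1-c_1)r^{-2}dr=\alpha$. Also

$$
Y-2\ge\log^2\frac{c_2}{c_3},\qquad \log\frac{c_2}{c_3}=\int_\beta^1\frac{vr^2\,dv}{1+v^2r^2}.
$$

Integration over $r$ and Jensen's inequality give

$$
\int_0^\infty(Y-2)\frac{dr}{r^2}\ge\int_\beta^1\!\!\int_\beta^1\frac{\pi\,dv\,dv'}{2(v+v')}\ge\frac{\pi(1-\beta)^2}{2(1+\beta)}.
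$$

Consequently, with $P(y)=(2y-1)(1-y)(1+y+y^2)^2$,

$$
\frac\pi3\kappa_3\le\int_{1/2}^1\frac{2y-1}{2y^2}(y^3+y^{-3})\,dy-\frac\pi2\int_{1/2}^1\frac{P(y)\,dy}{y^3(1+y^3)}.
$$

The first integral equals $9/16$. By the Cauchy–Schwarz inequality the second is at least $M_0^2/(M_0+M_1)$, where

$$
M_0=\int_{1/2}^1\frac{P}{y^3}\,dy=\log2-\frac{13}{96}>0.557,\qquad M_1=\int_{1/2}^1P\,dy=\frac{3071}{13440}<0.229.
$$

Thus $\kappa_3<\frac3\pi(0.5625-0.62)<-0.05$.

*Large $d$.* The term $2(1-c_1)-a_1^2c_1c_2c_3$ lies between $0$ and $2(1-c_1)$, so it contributes at most $2\alpha$ to $h$.

In the remaining term, the regions $r<1$ and $r>1/\beta$ contribute $O(1)$. Between them, $c_1Y=r\,[1+O(\beta^2r^2+r^{-2})]$. For $\beta\ge\frac12$ we also have $Y-2\lesssim(1-\beta)^2\min(1,r^4)$. Therefore

$$
h=-\log(1/\beta)+O(1),\qquad |h|\lesssim\alpha+\log(1/\beta),
$$

uniformly in $\alpha\le\beta$.

In (16) this means $|h|/d\lesssim\lambda$ and $h/d=-\log\mu+O(1/d)$. As $d\to\infty$, $\mu\to\sqrt{1+\lambda^2}$ in probability. By dominated convergence,

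$$
\frac{\kappa_d}{d^2}\to-\frac1\pi\int_0^1\log(1+\lambda^2)\frac{d\lambda}\lambda=-\frac\pi{24}.
$$

This completes the proof of Theorem 2. ∎

### E. Spatial scales in a modulated chain

We now prove Theorem 3. Fix a small $\epsilon$. Call a triangle *thin* if $|m_i|<\epsilon|m_{i+1}|$ for some $i$ modulo 3. There are three disjoint families of thin triangles, related by cyclic permutations.

In all other triangles the sides are comparable, and (13) gives an integrable majorant for $\Phi$. On thin triangles it gives one for $\Phi_+$, with the short side labeled first. Since $\delta(m)\to0$, dominated convergence in (8) yields, as $\eta\to0$,

$$
\kappa(a;\eta)=\kappa_1+r_\epsilon-\frac{S_\epsilon}{4\pi}+o(1),\qquad 
S_\epsilon=\eta^2\!\!\sum_{0<|m|<\epsilon|n|}\!\!\Phi_-\bigl(\eta a(m),\eta a(n),\eta a(n+m)\bigr). \tag{17}
$$

Here $r_\epsilon$ is the contribution of $\Phi_-$ over thin triangles to (14), so $r_\epsilon\to0$ as $\epsilon\to0$.

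Any fixed set of values of $n$ contributes $O(\eta)$ to $S_\epsilon$. For large $|n|$,

$$
\Phi_-=(1+O(\epsilon))\,\frac{c_1}{a_1}\,f(\eta n)\log^2\frac{a_3}{a_2},\qquad f(u)=\frac{u^2}{(1+u^2)^2},\qquad\int_{\mathbb R}f=\frac\pi2 .
$$

Moreover $\log(a_3/a_2)=\Delta(n,m)+O(|m/n|)$. In case 1 we take $\Delta=\delta(n+m)-\delta(n)$. In cases 2 and 3 we take $\Delta=-2\delta(n)$ for odd $m$, and $\Delta=0$ for even $m$.

The error term alone would contribute $O(\epsilon^2)$ to $S_\epsilon$. By Minkowski's inequality,

$$
\sqrt{S_\epsilon}=(1+O(\epsilon))\Bigl[\eta\sum_nf(\eta n)Z(n)\Bigr]^{1/2}+O(\epsilon)+o(1),
\qquad
Z(n)=\!\!\sum_{0<|m|<\epsilon|n|}\!\frac{\Delta(n,m)^2}{a(m)\sqrt{1+\eta^2a(m)^2}}.
$$

In case 1, $Z(n)\lesssim\log|n|\,\sup_{|j|>|n|/2}\delta(j)^2\to0$, so the square bracket tends to zero.

In cases 2 and 3, when $\eta n\to u\ne0$, the sum over odd $m$ gives $Z(n)\sim4\delta(n)^2\log|n|$. In case 2, $Z$ is bounded and tends to $4\gamma^2$, so the bracket tends to $2\pi\gamma^2$. In case 3 the bracket diverges by Fatou's lemma.

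Inserting these limits into (17) and letting $\epsilon\to0$ proves the theorem. ∎

## V. Conclusions and Discussion

The coefficient computed in Ref. [1] is the maximum over all translation invariant critical Gaussian unitary ensembles on $\mathbb Z^d$. The loss relative to the rearranged profile is the positively weighted count of missing triangles in (12).

In the parametrization by $b$ used in Ref. [1], the MNS model has $\kappa=4/\sqrt3-1-1/\sqrt2=0.602\ldots$ No choice of critical profile in (1) reproduces this value.

The alternation of signs that Ref. [1] expects for the chain does not extend to higher dimensions. For $d\ge3$ the first two corrections are both negative, for every angular factor allowed in Theorem 2. This includes the dipolar factor $|1-3\cos^2\vartheta|$.

Theorem 3 shows how accurately the large-distance tail must be known. Relative errors $o((\log|m|)^{-1/2})$ are harmless, and this threshold is sharp. At the threshold, triangles with one short side accumulate a finite correction over logarithmically many scales. The mechanism resembles the flow of the coupling distribution in Levitov's renormalization scheme [3].

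All our statements concern coefficients, with $b\to0$ taken before $\eta\to0$. We have not proved that these limits can be exchanged, and the modulated examples need not have a different compressibility at fixed $b$. We have also not determined the sign of $\kappa_2$. For the orthogonal class, the rearrangement argument would need an analogue of (11).

## Appendix: Derivation of the three-level series

**Estimates.** Write $t\hat H=x(\hat E+\hat V)$, where $\hat E$ is diagonal with $\langle E_j^2\rangle=b^{-2}$, and $\langle|V_{ij}|^2\rangle=\sigma(i-j)^2$.

The Dyson series expresses each trace as a sum over closed walks. For a walk with $n$ jumps, the holding times range over a simplex of volume $x^n/n!$. Let $\ell_j$ and $\ell'_j$ be the total times spent at $j$ by the two walks. The average over $\hat E$ gives

$$
\prod_j\exp\bigl[-(\ell_j-\ell_j')^2/2b^2\bigr]. \tag{A1}
$$

Disjoint pairs of walks cancel in the covariance. For intersecting pairs with $n$ and $n'$ jumps, the Wick averages sum, per site, to at most

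$$
(n+1)(n'+1)(n+n'-1)!!\,\Bigl(\sum_m\sigma(m)^2\Bigr)^{(n+n')/2}.
$$

To see this, start both walks at a common site. The first jump of each Wick pair is summed freely, and the second is then determined. The bound is summable against $x^{n+n'}/(n!\,n'!)$ times any polynomial, which justifies the termwise limits below.

The subtracted product of averages is $O(b^4)$, because $\sum_j\ell_j^2\ge x^2/(n+1)$.

For uniformly distributed holding times, the times spent at $r$ of the visited sites have joint density at most $(n/x)^r$, provided another site is also visited. Fix a common site and $r$ other sites. Integrate (A1) first over those visited by the first walk, then over the rest. This gives $O((b(n+n'))^r)$. Hence pairs of walks that together visit four or more sites contribute $O(b^3)$.

**One and two sites.** One site contributes 1. Two sites contribute

$$
2\bigl\langle\cos\bigl(x\sqrt{E^2+4|V|^2}\bigr)-\cos xE\bigr\rangle,\qquad E=E_i-E_j.
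$$

The difference of cosines equals

$$
-x|V|\int_{-x}^x\frac{J_1(2|V|\sqrt{x^2-u^2})}{\sqrt{x^2-u^2}}\cos Eu\,du.
$$

Its average is $-x\sigma^2\int_{-x}^xe^{-\sigma^2(x^2-u^2)-u^2/b^2}du$. Summation over pairs of sites gives $b\tilde K_1+O(b^3)$.

**Three sites.** Now (A1) is asymptotic to $(2\pi b^2/\sqrt3)\,\delta^{(2)}(\ell-\ell')$. The sum over unordered triples, per site, is $\frac16\sum_\triangle$. Together these give the prefactor in (5).

Suppose a walk makes $n_{ij}$ jumps from $i$ to $j$, and put $n_j=\sum_in_{ij}$. By the BEST theorem [13], the number of such closed walks starting at $r$ is $n_r\mathcal T\prod(n_j-1)!/\prod n_{ij}!$. Here $\mathcal T$ counts the spanning trees of the jump multigraph directed toward a fixed root. Integrating over holding times and summing over $r$ gives the density

$$
x\,\mathcal T\prod_{i\ne j}\frac{(iV_{ij})^{n_{ij}}}{n_{ij}!}\prod_j\ell_j^{\,n_j-1}, \tag{A2}
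$$

where the last product is over visited sites. Related formulas for local times appear in Ref. [14].

Let the two walks together cross the edge $e$ exactly $2k_e$ times. They then arrive $\nu_j=k_e+k_{e'}$ times at the site $j$ between $e$ and $e'$. If $\nu_j\ge2$ and one walk misses $j$, then (A2) supplies an extra factor $\ell_j=O(b)$, and the term is negligible.

*The case of all $\nu_j\ge2$.* The first walk crosses $e$ clockwise $m_e+w$ times and counterclockwise $m_e$ times, where $w\in\mathbb Z$ is its winding number. The average over $\hat V$ forces the second walk to have the same $w$, with $m_e'=k_e-m_e-w$.

Write $e_i=e_i(k)$, and $\mathcal T'$ for the tree count of the second walk. The Dirichlet integral over $\ell$ gives

$$
C(k)=\frac{\prod_j(\nu_j-2)!}{(2e_1-4)!\prod_ek_e!}\sum_{w,m}(-1)^w\,\mathcal T\mathcal T'\prod_e\binom{k_e}{m_e}\binom{k_e}{m_e+w}. \tag{A3}
$$

With $\zeta_e=2m_e+w-k_e$, counting trees gives $4\mathcal T=e_2(k+\zeta)+w^2$ and $4\mathcal T'=e_2(k-\zeta)+w^2$.

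At fixed $w$, the binomial weights have total mass $D(w)=\prod_e\binom{2k_e}{k_e+w}$. After normalization they are independent hypergeometric laws, under which $\zeta_e$ has mean zero and variance $v_e=(k_e^2-w^2)/(2k_e-1)$. The mean $R(w)$ of $\mathcal T\mathcal T'$ therefore satisfies

$$
16R=(e_2+w^2)^2-\sum_{\rm cyc}v_1(k_2+k_3)^2+e_2(v).
$$

Put $\rho=e_2-e_1+1$. Expansion gives $4R\prod_e(2k_e-1)=B_0+B_1w^2+B_2w^4$, where

$$
\begin{aligned}
B_0&=-3e_3^2+e_3(2e_2^2-e_1e_2+3e_2-e_1^2+e_1)-e_2^2\rho,\\
B_1&=e_3(4e_2-5e_1+3)+(e_1^2-2e_2)\rho,\\
B_2&=2e_3-\rho.
\end{aligned}
$$

Dixon's identity [15] states that

$$
\sum_w(-1)^wD(w)=\frac{e_1!\prod_e(2k_e)!}{\prod_ek_e!\prod_j\nu_j!}.
$$

Let $[\,\cdot\,]$ denote the normalized average with the signed weight $(-1)^wD(w)$. Sum the relation $D(w)\prod(k_e-w)=D(w+1)\prod(k_e+w+1)$ against $(-1)^w$ and against $(-1)^ww(w+1)$. This gives

$$
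[w^2]=-\frac{e_3}{e_1},\qquad [w^4]=\frac{e_3(e_3-e_2)}{e_1(e_1-1)}.
$$

Comparison of the powers of $e_3$ verifies the identity

$$
e_1(e_1-1)B_0-e_3(e_1-1)B_1+e_3(e_3-e_2)B_2=(2e_3-e_2)(e_1e_2-e_3)\bigl((e_1-1)\rho-e_3\bigr).
$$

The last two factors are $\prod\nu_j$ and $\prod(\nu_j-1)$. Substitution in (A3) yields

$$
C(k)=\frac{(2e_3-e_2)(e_1-2)!}{4\,(2e_1-4)!}\prod_e\frac1{2k_e-1}\binom{2k_e}{k_e},
$$

which is (6) by the duplication formula.

*The remaining cases.* Up to permutation these are $k=(l,1,0)$ with $l\ge1$, for which (6) gives $1/(l-1)!$.

For $l\ge2$, either walk may visit the site with $\nu_j=1$. The two choices fill complementary halves of the limiting delta function. By (A2),

$$
C(l,1,0)=\frac{(l-1)!\,(l-2)!}{(2l-2)!\;l!}\sum_mm(l-m)\binom lm^2=\frac1{(l-1)!}.
$$

For $l=1$ there are four ways to assign the two edges to the walks. Each has weight $x^2$, and together they fill the four quadrants of the delta function. Hence $C(1,1,0)=1$. The Proposition is proved. ∎

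## References

[1] V. E. Kravtsov, O. Yevtushenko and E. Cuevas, *Level compressibility in a critical random matrix ensemble: The second virial coefficient*, arXiv:cond-mat/0510378 (version including the erratum).

[2] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, Phys. Rev. E **54**, 3221 (1996).

[3] L. S. Levitov, Phys. Rev. Lett. **64**, 547 (1990); Ann. Phys. (Leipzig) **8**, 697 (1999).

[4] A. D. Mirlin and F. Evers, Phys. Rev. B **62**, 7920 (2000).

[5] O. Yevtushenko and V. E. Kravtsov, J. Phys. A **36**, 8265 (2003).

[6] O. Yevtushenko and A. Ossipov, J. Phys. A **40**, 4691 (2007).

[7] A. Ossipov, I. Rushkin and E. Cuevas, *Level number variance and spectral compressibility in a critical two-dimensional random matrix model*, arXiv:1111.3520.

[8] M. Moshe, H. Neuberger and B. Shapiro, Phys. Rev. Lett. **73**, 1497 (1994).

[9] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, Cambridge University Press (1952), Chapter X.

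[10] X. Shao and W. Xu, *A robust version of Freiman's 3k−4 theorem and applications*, arXiv:1711.11060.

[11] G. A. Freiman, *Foundations of a Structural Theory of Set Addition*, American Mathematical Society (1973).

[12] A. Burchard, *Cases of equality in the Riesz rearrangement inequality*, Ann. of Math. **143**, 499 (1996).

[13] T. van Aardenne-Ehrenfest and N. G. de Bruijn, Simon Stevin **28**, 203 (1951).

[14] D. Brydges, R. van der Hofstad and W. König, Ann. Probab. **35**, 1307 (2007).

[15] R. L. Graham, D. E. Knuth and O. Patashnik, *Concrete Mathematics*, 2nd ed., Addison-Wesley (1994), Chapter 5.
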